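# The Exact Price of Local Frequency Scheduling for Federated Learning over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over a wireless network, the best processor frequency for a client depends on which other clients are selected and on their channels. Wan et al. proposed that clients set their frequencies locally, and described their rule as near-optimal. We ask how much the best local policy can lose against a fully informed scheduler, in expected latency plus energy. In their model the worst-case ratio is exactly $\varrho^2=1.7548\ldots$, where $\varrho^3=\varrho+1$. For arbitrary convex energy curves it is exactly $2$. If uploading starts only after all training has ended, the ratio for convex curves is exactly $(1-e^{-\gamma_{\rm E}}/2)^{-1}=1.390\ldots$, where $\gamma_{\rm E}$ is Euler's constant. The last result follows from an extremal property of the Dickman distribution. We also show that the originally proposed rule has an unbounded ratio, and we identify the optimal local policy.

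**Index Terms:** Federated learning, network scheduling, frequency scaling, distributed decisions, Dickman distribution.

## I. Introduction

In each global epoch of FL [2], a random set of clients trains a model and uploads it over a shared band. The epoch lasts until the slowest client has finished. A client that finishes early has wasted energy, and one that finishes late delays all the others. The frequencies should therefore be matched to one another and to the channels.

Wan et al. [1] formulate this matching as a convex program over frequencies and bandwidth shares. They observe that solving it at the server in every epoch is unattractive, because the client set keeps changing and a processor is best controlled by its owner. They therefore let each client choose its frequency from its own data size, and leave only the bandwidth to the server. No guarantee is given for this division of work.

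This raises a question about the architecture itself. *How much is lost when a client must choose its frequency without knowing who else is in the epoch or what the channels are?* Processors, data sizes and channels may differ by orders of magnitude, so it is not clear that the loss is bounded.

We answer the question in two steps. Duality first turns it into a problem about dividing one unit among the selected clients. Probability inequalities then give the exact worst case of that problem.

### A. Related works

Frequencies and radio resources for FL are optimized jointly in [1], [3], [4], given the parameters of the participating clients. For fixed training times, the optimal bandwidth shares equalize the finishing times [5]. Speed scaling goes back to [6], and makespan plus energy under incomplete knowledge of the jobs is studied in [7]. We know of no earlier bound on the loss from local frequency decisions in FL. The type of comparison we make comes from a priori optimization [8], distributed decision-making [9] and universal algorithms for random inputs [10].

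The dual variables of our problem are the reduced forms of auction theory. They were characterized by Border [11], and their extreme points are priority rules [12]. Hart and Reny [13] express feasibility as a stochastic-order bound on the winning probability of one bidder. We need a bound on the *sum* over all bidders.

The closest existing tool is the inequality $\mathbb E\min\{1,S\}\ge1-e^{-\mathbb ES}$ for sums of independent $[0,1]$-valued variables, which underlies correlation gaps and contention resolution [14], [15]. Inserted in our duality, it gives $e/(e-1)\approx1.582$ for sequential uploading, and hence $2.582$ for overlapped uploading. Neither is tight. Our proofs also use the scale-invariant Poisson process [16] and a Gaussian left-tail comparison due to Pinelis [17].

### B. Contributions

1. We determine the worst-case ratio between the best local policy and the centralized optimum in three of the four settings below. These include the problem solved in [1], which is the upper left entry. In the fourth setting we obtain only bounds.

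| | Overlapped uploading | Sequential uploading |
|---|---|---|
| Cubic power law with frequency limits | $\varrho^2=1.7548\ldots$ | between $1.09$ and $1.24$ |
| All convex energy curves | $2$ | $(1-e^{-\gamma_{\rm E}}/2)^{-1}=1.390\ldots$ |

2. We prove that the Dickman distribution is the sharp upper bound, in convex order, for the sum of the interim shares in any division of one unit among independent or uniformly sampled participants.

3. We characterize the optimal local policy, in closed form for sequential uploading with inactive frequency limits. The rule of [1] can lose a factor $(N/K)^{2/3}$ when $K$ of $N$ clients are selected.

## II. System model and Problem formulation

### A. Federated learning process

In each global epoch, every selected client runs $E_l$ local epochs and uploads its model. A *type* is a client together with whatever it knows when it sets its frequency. Let $\mathcal I$ be the finite set of types, let $P\subseteq\mathcal I$ be the random set of participating types, and let $p_i=\Pr(i\in P)>0$.

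**Assumption 1.** One of the following holds.

- **(U)** $\mathcal I=\{1,\dots,N\}$, and $P$ is a uniformly random subset of size $K$.
- **(I)** The clients have disjoint sets of types. Each client contributes at most one of its types to $P$, independently of the other clients.

Model (U) is that of [1]. Model (I) allows unequal participation probabilities and private states, such as battery levels or channel estimates.

**Table I: The key notations**

| Notation | Definition |
|---|---|
| $t_i\in[\underline t_i,\bar t_i]$ | Training time of type $i$ |
| $g_i(t_i)$ | Weighted training energy |
| $c_i$ | Upload time when using the whole band |
| $a_i$ | Bandwidth share |
| $H(t)$ | Latency of the epoch |
| $C_{\rm cen},\ C_{\rm loc}$ | Optimal centralized and local costs |
| $\varrho$ | Real root of $\varrho^3=\varrho+1$, $1.3247\ldots$ |
| $\delta$ | $e^{-\gamma_{\rm E}}/2=0.2807\ldots$ |

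### B. System model

*1) Communication model.* As in [1], transmit power is proportional to bandwidth. An upload with share $a_i$ then takes time $c_i/a_i$, where the *load* is

$$c_i=\frac{z_m}{B\log_2(1+\mathrm{SNR}_i)}$$

for model size $z_m$ and total bandwidth $B$. We assume only that $c_i>0$ and $\mathbb E\sum_{i\in P}c_i<\infty$. The loads may depend on each other and on $P$ in any way.

The server chooses the shares optimally, subject to $\sum_{i\in P}a_i\le1$. If uploading starts after all training has ended [1, Sec. IV-A], the latency is

$$H^{\rm seq}(t)=\max_{i\in P}t_i+\sum_{i\in P}c_i. \tag{1}$$

If each client uploads as soon as it is ready [1, Sec. IV-C], the latency is

$$H^{\rm ov}(t)=\min_a\max_{i\in P}\Big(t_i+\frac{c_i}{a_i}\Big). \tag{2}$$

We call these *sequential* and *overlapped* uploading. Both latencies are zero if $P$ is empty, and $\max_{i\in P}t_i\le H^{\rm ov}\le H^{\rm seq}$.

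The upload energy does not depend on the schedule, so we omit it. Including it preserves all our upper bounds, and it is negligible at small transmit power.

*2) Computation model.* Choosing a frequency amounts to choosing a training time.

**Assumption 2.** Each $g_i$ is nonnegative, continuous and convex on a compact interval $[\underline t_i,\bar t_i]\subset[0,\infty)$.

Convexity holds whenever a processor can time-share between its speeds. For example, two speeds give a linear curve.

In [1], client $i$ has $D_i$ samples, needs $\alpha_0$ cycles per sample, and draws power $\kappa_if_i^3$ at frequency $f_i$. Energy has weight $l_0/K$. Thus $t_i=E_l\alpha_0D_i/f_i$, and

$$g_i(t)=\frac{w_i}{t^2},\qquad w_i=\frac{l_0}{K}\kappa_i(E_l\alpha_0D_i)^3. \tag{3}$$

The interval is set by the frequency limits. We call (3), with $w_i>0$ and $\underline t_i>0$, the *cubic law*.

### C. Problem formulation

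A centralized scheduler chooses $t$ after seeing $P$ and the loads. A local policy assigns one training time to each type in advance. The optimal costs are

$$C_{\rm cen}=\mathbb E\min_t\Big[H(t)+\sum_{i\in P}g_i(t_i)\Big],\qquad C_{\rm loc}=\min_t\mathbb E\Big[H(t)+\sum_{i\in P}g_i(t_i)\Big]. \tag{4}$$

In both cases the bandwidth is allocated with full information. By convexity, randomizing a local policy does not help. The *price of local scheduling* for a class of systems is the supremum of $C_{\rm loc}/C_{\rm cen}$ over that class.

## III. Analysis of local scheduling

### A. Preparations

**Definition 1.** A *share rule* is a random vector $\beta\ge0$, supported on $P$, with $\sum_i\beta_i\le1$. Its *mean shares* and their realized sum are

$$y_i=\mathbb E[\beta_i\mid i\in P],\qquad S=\sum_{i\in P}y_i. \tag{5}$$

One can read $\beta_i$ as the responsibility of client $i$ for the latency. A client that is charged $b$ per unit of time incurs the cost

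$$\psi_i(b)=\min_{\underline t_i\le t\le\bar t_i}\,[bt+g_i(t)],\qquad b\ge0. \tag{6}$$

This function is nonnegative, nondecreasing and concave. Lemma 1 in Appendix A shows that a local client responds to its mean share $y_i$, whereas a centrally scheduled client can respond to the actual share. Although $\mathbb ES\le1$, the realized sum $S$ can exceed one. This is where the two problems differ.

### B. Results for overlapped uploading

Assumptions 1 and 2 are in force in all statements.

**Theorem 1.** *For overlapped uploading and the cubic law with arbitrary frequency limits,*

$$C_{\rm loc}\le\varrho^2\,C_{\rm cen}.$$

*No smaller constant is valid, even for identical clients with full participation and i.i.d. Rayleigh fading with deep fades excluded. The proof is in Appendix F.*

The bound does not depend on the number of clients, their heterogeneity or the fading law. In the worst case, a small fraction of the clients carries almost all of the upload load. A central scheduler makes these clients train quickly and lets the others train slowly during their uploads. A local policy cannot tell which clients should hurry.

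Deep fades are excluded, as they are in [1], because the expected load would otherwise be infinite. Under Rayleigh fading the constant is approached slowly, as the exclusion threshold tends to zero and the number of clients grows.

**Theorem 2.** *For overlapped uploading and arbitrary convex energy curves,*

$$C_{\rm loc}\le2\,C_{\rm cen}.$$

*No smaller constant is valid, even for identical two-speed processors. The proof is in Appendix G.*

### C. Results for sequential uploading

In (1) the channels do not interact with the frequencies, so the loss comes only from not knowing the other participants. It is governed by the following inequality.

Write $X\le_{\rm cx}X'$ if $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi$. The *Dickman distribution* is the law of $U_1+U_1U_2+U_1U_2U_3+\cdots$, where the $U_k$ are independent and uniform on $[0,1]$.

**Theorem 3.** *For every share rule,*

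$$\mathbb E(S-1)_+\le\delta\,\mathbb ES. \tag{7}$$

*If $\mathbb ES=1$, then $S\le_{\rm cx}Y$, where $Y$ has the Dickman distribution. Both statements are sharp, because $Y$ is a limit in law of such sums. The proof is in Appendix H.*

In auction language, $S$ is the sum of the winning probabilities that independent bidders compute from their own types. A general sum of independent $[0,1]$-valued variables with mean one can be as dispersed as a Poisson variable, which gives $1/e$ in place of $\delta$. The requirement that the probabilities come from one feasible allocation replaces the Poisson law by the Dickman law.

**Theorem 4.** *For sequential uploading and arbitrary convex energy curves,*

$$C_{\rm loc}\le\frac{C_{\rm cen}}{1-e^{-\gamma_{\rm E}}/2}.$$

*No smaller constant is valid, even under (U) with linear curves. The proof is in Appendix I.*

For the cubic law the sequential loss is smaller. We have not determined its exact worst case.

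**Proposition 1.** *Let $\theta=1-3^{-3/2}$. For sequential uploading and the cubic law, the price lies between $\frac54(2/3)^{1/3}>1.09$ and $1/\theta<1.24$. If the optimal local policy runs no client at its maximum frequency, then $C_{\rm loc}/C_{\rm cen}\le\theta^{-2/3}<1.16$. The proof is in Appendix J.*

## IV. Design principle for FL

We repeatedly use the identity

$$\min_{t>0}\Big(bt+\frac w{t^2}\Big)=\omega\,(wb^2)^{1/3},\qquad \omega=3\cdot4^{-1/3}, \tag{8}$$

where $b,w>0$ and the minimizer is $t=(2w/b)^{1/3}$.

### A. Common training times

The rule of [1] takes $f_i$ proportional to $D_i$. When the frequency limits are inactive, all clients then have the same training time. No rule of this form has a bounded ratio.

To see this, assume (U), wide limits and loads tending to zero. By (8), a common training time costs at least $\omega(\mathbb E\sum_{i\in P}w_i)^{1/3}$, whereas $C_{\rm cen}=\omega\,\mathbb E(\sum_{i\in P}w_i)^{1/3}$. If $w_1=1$ and the other weights tend to zero, the ratio of these quantities tends to $(N/K)^{2/3}$. Every epoch pays for a client that is rarely present.

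### B. Optimal local policy

**Theorem 5.** *Assume the cubic law.*

*(a) For either uploading mode, the optimal local frequency is*

$$f_i=\Big(\frac{Ky_i}{2l_0\kappa_i}\Big)^{1/3},$$

*clipped to its limits, where $y$ is the vector of mean shares in Lemma 1(b).*

*(b) Assume (U), sequential uploading and $w_1\ge\dots\ge w_N$. For $0\le k\le N$ put*

$$W_k=\frac KN\sum_{i\le k}w_i,\qquad Q_k=1-\binom{N-k}{K}\Big/\binom NK.$$

*Let $s_i$ be the slope on $[W_{i-1},W_i]$ of the greatest convex minorant of the points $(W_k,Q_k)$. If the times $t_i=(2/s_i)^{1/3}$ respect the frequency limits, they form the optimal local policy.*

*The proof is in Appendix K.*

Part (a) is the centralized optimality condition of [1], with each multiplier replaced by its conditional mean. The policy is found by solving the second problem in (4), which is convex, once before training.

Part (b) applies the classical construction of isotonic regression and lexicographically optimal bases [20], [21]. The clients fall into groups with a common training time, and heavier groups receive more time. With inactive limits, a single group is optimal exactly when $W_k/W_N\le Q_k$ for all $k$.

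### C. Integrated scheduling process

The total cost in [1] is the number of global epochs multiplied by the cost per epoch, which includes a fixed download time. The number of epochs does not depend on the frequencies or the bandwidth shares. Our upper bounds therefore hold for the total training cost, also after optimizing $K$ and $E_l$ on both sides. This does not require any particular convergence bound.

Some condition like Assumption 1 is necessary. Let all $w_i=1$, with wide limits and negligible loads. Let $P$ contain all $N$ clients with probability $N^{-1/3}$, and one uniformly chosen client otherwise. By symmetry and convexity, a common time is the best local policy. Hence $C_{\rm loc}\ge\omega N^{2/9}$, while $C_{\rm cen}=\omega\,\mathbb E|P|^{1/3}\le2\omega$.

## V. Example

Take $N=100$ and $K=10$, with equal processors, wide limits and negligible loads. One client holds ten times as much data as each of the others, so that $w=(1000,1,\dots,1)$ in suitable units. Theorem 5(b) gives $s_1=1/1000$ and $s_i=1/11$ for $i>1$. The rule of [1] uses the common time $T=1.09\cdot20^{1/3}$. The following costs are evaluated from the formulas, without simulation.

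| Policy | Cost divided by $\omega$ | Ratio to $C_{\rm cen}$ |
|---|---|---|
| Centralized optimum | $0.1\cdot1009^{1/3}+0.9\cdot10^{1/3}$ | $1$ |
| Optimal local policy | $1+0.9\cdot11^{1/3}$ | $1.02$ |
| Best common time | $109.9^{1/3}$ | $1.63$ |
| Rule of [1] | $(T+109.9/T^2)/\omega$ | $2.79$ |

Here local decisions themselves cost about 2%. The remaining loss is due to the choice of rule.

## VI. Conclusion

Leaving the processor frequencies to the clients costs at most a universal constant, provided that the local policy accounts for the random selection. The constant is exactly $\varrho^2$ in the model of Wan et al. For general convex energy curves, it is exactly $2$ with overlapped uploading and exactly $(1-e^{-\gamma_{\rm E}}/2)^{-1}$ with sequential uploading.

Two constants remain undetermined. One is that of Proposition 1. The other is the overlapped price when the channels are independent and each client knows its own.

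## Appendix A: Preparations

### A. Duality

For a share rule $\beta$, put $R(\beta)=\sum_{i\in P}c_i$ in the sequential model and $R(\beta)=(\sum_{i\in P}\sqrt{\beta_ic_i})^2$ in the overlapped model.

**Lemma 1.** *(a) For every share rule $\beta$ and every $t\ge0$, we have $H(t)\ge\sum_i\beta_it_i+R(\beta)$. Consequently,*

$$C_{\rm cen}\ge\mathbb E\Big[\sum_{i\in P}\psi_i(\beta_i)+R(\beta)\Big], \tag{9}$$

$$C_{\rm loc}\ge\sum_ip_i\psi_i(y_i)+\mathbb ER(\beta). \tag{10}$$

*(b) Let $t^*$ be an optimal local policy. There is a share rule for which (10) is an equality and each $t_i^*$ minimizes $y_it+g_i(t)$ on its interval.*

*Proof.* (a) The sequential case is immediate. In the overlapped case,

$$\max_{i\in P}(t_i+c_i/a_i)\ge\sum_i\beta_it_i+\sum_{i\in P}\beta_ic_i/a_i,$$

and the last sum is at least $R(\beta)$ by the Cauchy–Schwarz inequality. Now add the energies. Minimizing before taking expectations gives (9), and minimizing afterwards gives (10).

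(b) In the sequential case, $\mathbb E\max_{i\in P}t_i$ is a finite sum of finite convex functions. The subdifferential sum rule at $t^*$ gives, for each nonempty $P$, a probability vector $\beta$ on the maximizers of $t_i^*$ in $P$, such that $t^*$ minimizes

$$\sum_i\big[(\mathbb E\beta_i)t_i+p_ig_i(t_i)\big]. \tag{11}$$

In the overlapped case, $H(t)$ is the root $H>\max_{i\in P}t_i$ of $\sum_{i\in P}c_i/(H-t_i)=1$. It is smooth in $t$. Put $a_i=c_i/(H-t_i)$ and $\Lambda=\sum_{i\in P}a_i^2/c_i$. The gradient of $H$ is the probability vector $\beta_i=a_i^2/(c_i\Lambda)$, and

$$\sum_i\beta_i(H-t_i)=1/\Lambda=R(\beta).$$

The gradient is bounded, so we may differentiate under the expectation. With $\beta=\nabla H(t^*)$, first-order optimality shows that $t^*$ minimizes (11).

In both cases $H(t^*)=\sum_i\beta_it_i^*+R(\beta)$ and $\mathbb E\beta_i=p_iy_i$. This gives equality in (10). ∎

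### B. Priority rules

A *priority rule* is specified by an ordered list of some of the types. It gives the whole unit to the first listed type that is present, if there is one. The next fact is standard [11], [12].

**Lemma 2.** *Every vector of mean shares is a convex combination of the mean shares of priority rules.*

*Proof.* Replacing $\beta$ by $\mathbb E[\beta\mid P]$ shows that the vectors of mean shares form a linear image of a finite product of simplices. They therefore form a polytope. Each vertex uniquely maximizes some functional $\sum_i\lambda_ip_iy_i=\mathbb E\sum_i\lambda_i\beta_i$. This functional is maximized by the priority rule that lists the types with $\lambda_i>0$ in decreasing order of $\lambda_i$. ∎

### C. A Poisson process

Let $\Pi$ be the Poisson process on $(0,1]$ with intensity $dx/x$. For $0\le m\le1$, let $Y_m$ be the sum of its points in $(1-m,1]$. Then

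$$\mathbb EY_m=m,\qquad \Pr(Y_m=0)=1-m. \tag{12}$$

The points of $\Pi$ have the law of $U_1,U_1U_2,\dots$. Thus $Y_1$ has the Dickman distribution, whose density equals $e^{-\gamma_{\rm E}}$ on $[0,1]$ (see [16]). Hence

$$\mathbb E(Y_1-1)_+=\mathbb E(1-Y_1)_+=\delta. \tag{13}$$

Under (U), the priority rule with list $1,\dots,N$ has mean shares

$$y_i^\circ=\binom{N-i}{K-1}\Big/\binom{N-1}{K-1}.$$

As $N\to\infty$, the values $y_i^\circ$ for $i\in P$, taken in random order, converge in law to $U_1^{K-1},\dots,U_K^{K-1}$. For $r>0$, the sum of the $r$th powers of these limits has mean $K/(r(K-1)+1)$ and Laplace transform

$$\Big(1-\frac1{K-1}\int_0^1(1-e^{-sx^r})\,x^{1/(K-1)}\frac{dx}x\Big)^K.$$

As $K\to\infty$, this tends to $\exp(-\int_0^1(1-e^{-sx^r})\,dx/x)$. Therefore, letting $N\to\infty$ and then $K\to\infty$,

$$\sum_{i\in P}(y_i^\circ)^r\Rightarrow\sum_{x\in\Pi}x^r,\qquad \mathbb E\sum_{i\in P}(y_i^\circ)^r\to\frac1r. \tag{14}$$

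## Appendix B: Lemma 3

**Lemma 3.** *Let $\psi$ be given by (6) for a cubic-law client, and let $y\ge0$. There are $A_0,A_1,A_2\ge0$ such that*

$$\psi(b)\ge A_0+A_1b^{2/3}+A_2b\qquad(b\ge0),$$

*with equality at $b=y$. If the minimizer $t^*$ of $yt+w/t^2$ on $[\underline t,\bar t]$ exceeds $\underline t$, one may take $A_2=0$.*

*Proof.* For $y=0$, take the constant $\psi(0)$. Otherwise put

$$t_0=(2w/y)^{1/3},\qquad\lambda=\min\{1,(t_0/t^*)^3\},\qquad\mu=\min\{1,(t^*/t_0)^3\}.$$

Since $t^*$ is the projection of $t_0$ on the interval, $\lambda<1$ implies $t^*=\underline t$, and $\mu<1$ implies $t^*=\bar t$. Moreover, $t^*$ is the unconstrained minimizer of $\lambda yt+\mu w/t^2$. For every feasible $t$, (8) gives

$$bt+\frac w{t^2}\ge(1-\mu)\frac w{\bar t^{\,2}}+\omega(\mu w\lambda^2)^{1/3}b^{2/3}+(1-\lambda)\underline t\,b,$$

with equality when $b=y$ and $t=t^*$. ∎

## Appendix C: Lemma 4

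For a vector $x$ and $A\subseteq\mathcal I$, write $x(A)=\sum_{i\in A\cap P}x_i$.

**Lemma 4.** *Let $y\ge0$ be deterministic, let $v_i\in[0,y_i]$ be random, and let $b>0$ and $0<\eta\le1$. Suppose that*

$$\mathbb E\min\{y(A),\,b+v(A)\}\ge\eta\,\mathbb Ey(A)\qquad\text{for all }A\subseteq\mathcal I. \tag{15}$$

*Then there are random $x_i\in[v_i,y_i]$, $i\in P$, with $\sum_{i\in P}(x_i-v_i)\le b$ and*

$$\mathbb E\sum_{i\in P}\psi_i(x_i)\ge\eta\sum_ip_i\psi_i(y_i).$$

*Proof.* A type with $y_i=0$ has $x_i=y_i$ and contributes its full term. Number the other types $1,\dots,n$ so that $\lambda_i=\psi_i(y_i)/y_i$ is nonincreasing, and put $\lambda_{n+1}=0$. Since $\psi_i$ is concave and nonnegative, $\psi_i(x)\ge\lambda_ix$ on $[0,y_i]$.

Start from $x=v$. In the order $1,\dots,n$, raise each present coordinate towards $y_i$ until the budget $b$ is used. For $A_k=\{1,\dots,k\}$ this gives $x(A_k)=\min\{y(A_k),b+v(A_k)\}$. Summation by parts and (15) yield

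$$\mathbb E\sum_{i\in A_n\cap P}\lambda_ix_i=\sum_{k=1}^n(\lambda_k-\lambda_{k+1})\,\mathbb Ex(A_k)\ge\eta\sum_{i=1}^np_i\lambda_iy_i.\qquad∎$$

## Appendix D: Lemma 5

**Lemma 5.** *For $0\le m\le1$, $\ \mathbb E(Y_m-1)_+\le\delta m$.*

*Proof.* The case $m=0$ is trivial and the case $m=1$ is (13). Otherwise put $x=1-m$, $F(s)=\Pr(Y_m\le s)$ and $h=\mathbb E(Y_m-1)_+$.

Mecke's formula gives $\mathbb E[Y_m\varphi(Y_m)]=\int_x^1\mathbb E\varphi(Y_m+u)\,du$ for bounded measurable $\varphi$. Hence $F$ is absolutely continuous on $[0,1]$, equals $x$ on $[0,x]$, and satisfies $sF'(s)=F(s-x)$ almost everywhere on $(x,1)$. We claim that

$$F(s)\le\tfrac47(s+x)\qquad(x\le s\le1). \tag{16}$$

For $s\le2x$ we have $F(s)=x(1+\ln(s/x))$. The claim then holds because the maximum of $1+\ln u-\frac47(1+u)$ is $\ln\frac74-\frac47<0$. On each later interval of length $x$, the claim on the preceding interval gives $F'\le\frac47$. This proves (16).

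Suppose that $x\ge\frac14$. By (12) and (16),

$$h=m-\int_0^1(1-F(s))\,ds=\int_x^1(F(s)-x)\,ds\le m\,\frac{2-x}7\le\frac m4<\delta m.$$

Suppose that $x<\frac14$. Then (16) gives $\Pr(Y_m>1)\ge\frac27>\delta$. The increment $Y_1-Y_m$ is independent of $Y_m$ and has mean $x$. By (13) and Jensen's inequality,

$$\delta\ge\mathbb E(Y_m+x-1)_+\ge h+x\Pr(Y_m>1)\ge h+x\delta.\qquad∎$$

## Appendix E: Lemma 6

**Lemma 6.** *Let $y\ge0$, $S=\sum_{i\in P}y_i$ and $m=\mathbb ES\le1$. Let $\chi(s)=\min\{2s/3,\,1/2\}$. Then*

$$\mathbb E\chi(S)\ge\frac m2-\frac13\sum_ip_iy_i^2.$$

*Proof.* We may assume $m>0$. Let $(Z_u)_{u\ge0}$ be the compound Poisson process with jumps $y_i$ at rates $p_i$.

We first check that $S\le_{\rm cx}Z_1$. For i.i.d. nonnegative $V_k$ and convex $\phi$, the sequence $n\mapsto\mathbb E\phi(V_1+\dots+V_n)$ is convex. By Jensen's inequality, $V_1$ is dominated in convex order by the sum of a Poisson(1) number of copies. Under (I), apply this to the contribution of each client. Under (U), first use Hoeffding's theorem that a sample sum without replacement is dominated in convex order by the sample sum with replacement [18, Thm. 4], and then apply it to each draw.

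Since $\chi$ is concave, the function $u\mapsto\mathbb E\chi(Z_u)$ has the nonincreasing derivative $\sum_ip_i\mathbb E[\chi(Z_u+y_i)-\chi(Z_u)]$. It vanishes at $u=0$. Therefore

$$\mathbb E\chi(S)\ge\mathbb E\chi(Z_1)\ge m\,\mathbb E\chi(Z_{1/m}). \tag{17}$$

Put $X_s=Z_{s/m}-s$, $\sigma^2=\sum_ip_iy_i^2/m$ and $x_-=\max\{-x,0\}$. We show that

$$\mathbb E(X_1)_-^2\le\sigma^2/2, \tag{18}$$

which is a case of the comparison in [17]. Let $\mathcal N$ be standard normal, and let $G(s,x)=\mathbb E(x+\sigma\sqrt{1-s}\,\mathcal N)_-^2$. For $s<1$ we have $G_s=-\frac12\sigma^2G_{xx}$, and $G_{xx}=2\Pr(x+\sigma\sqrt{1-s}\,\mathcal N<0)$ is nonincreasing in $x$. By Taylor's formula,

$$\frac d{ds}\mathbb EG(s,X_s)=\sum_i\frac{p_i}m\,\mathbb E\Big[G(s,X_s+y_i)-\Big(G+y_iG_x+\frac{y_i^2}2G_{xx}\Big)(s,X_s)\Big]\le0.$$

Since $G(0,0)=\sigma^2/2$, letting $s\uparrow1$ proves (18).

Finally, $\chi(1+x)=\frac12-\frac23(x_--\frac14)_+\ge\frac12-\frac23x_-^2$. With (17) and (18), this gives $\mathbb E\chi(S)\ge m(\frac12-\frac13\sigma^2)$. ∎

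## Appendix F: Proof of Theorem 1

*Upper bound.* Take $\beta$ and $y$ from Lemma 1(b). For $i\in P$ put $\pi_i=y_i/S$, with $\pi=0$ if $S=0$. Since $\varrho^{-2}+\varrho^{-3}=1$, the vector

$$\beta'=\varrho^{-2}\beta+\varrho^{-3}\pi$$

is a share rule. From $\beta'\ge\varrho^{-2}\beta$ we obtain

$$R(\beta')\ge\varrho^{-2}R(\beta),\qquad\mathbb E[\beta_i'\mid i\in P]\ge\varrho^{-2}y_i. \tag{19}$$

We claim that also

$$\mathbb E[(\beta_i')^{2/3}\mid i\in P]\ge\varrho^{-2}y_i^{2/3}. \tag{20}$$

We may assume $y_i>0$. Concavity, together with $\beta_i,\pi_i\in[0,1]$, gives

$$\begin{aligned}\varrho^2(\beta_i')^{2/3}=(\varrho\beta_i+\pi_i)^{2/3}&\ge\pi_i^{2/3}+\beta_i\big[(\varrho+\pi_i)^{2/3}-\pi_i^{2/3}\big]\\&\ge\pi_i^{2/3}+\beta_i\big[(\varrho+1)^{2/3}-1\big]\\&=\pi_i^{2/3}+(\varrho^2-1)\beta_i.\end{aligned}$$

Under Assumption 1, $\Pr(k\in P\mid i\in P)\le p_k$ for $k\ne i$. Hence $\mathbb E[S\mid i\in P]\le1+y_i$. By Jensen's inequality and $y_i\le1$,

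$$\mathbb E[\pi_i^{2/3}\mid i\in P]\ge y_i^{2/3}(1+y_i)^{-2/3}\ge y_i^{2/3}-\tfrac23y_i.$$

Since $\varrho^2-1>\frac23$, the claim (20) follows.

Apply Lemma 3 at $y_i$. By (19) and (20), $\mathbb E[\psi_i(\beta_i')\mid i\in P]\ge\varrho^{-2}\psi_i(y_i)$. Using (9) for $\beta'$ and equality in (10) for $\beta$, we conclude that $C_{\rm cen}\ge\varrho^{-2}C_{\rm loc}$.

*Lower bound.* Fix $0<\varepsilon<1$. Take $K=N$ identical clients with $g_i=g/K$, where $g$ is defined on an interval containing $\varepsilon$ and a number $T\ge1$.

Let the power gains $h_i$ be independent unit exponentials conditioned on $h_i\ge\tau$. Let $V_i$ be $1/\log_2(1+h_i)$ divided by its mean, and choose $z_m/B$ so that $c_i=TV_i/K$. As $\tau\downarrow0$, the normalizing mean diverges, so $V_i\to0$ in probability.

For the local cost, use (10) with $\beta_i=c_i/\sum_kc_k$. Then $y_i=1/K$ and $R(\beta)=\sum_ic_i$, so

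$$C_{\rm loc}\ge T+\min_t\,[t+g(t)]. \tag{21}$$

For the centralized cost, set $t_i=\varepsilon$ if $V_i>\varepsilon^2$, and $t_i=T$ otherwise. Allocate

$$a_i=(1-\varepsilon)\frac{c_i}{\sum_kc_k}+\frac\varepsilon K.$$

Clients of the first kind finish by time $\varepsilon+\sum_kc_k/(1-\varepsilon)$, and the others finish by time $T(1+\varepsilon)$. The expected energy is at most $g(T)+g(\varepsilon)\Pr(V_1>\varepsilon^2)$. As $K\to\infty$, $\sum_kc_k\to T$ in $L^1$. Letting $K\to\infty$, then $\tau\downarrow0$, and then $\varepsilon\downarrow0$, we get

$$\limsup C_{\rm cen}\le T+g(T). \tag{22}$$

Choose $g(t)=1/(2t^2)$ on $[\varepsilon,2]$ and $T=\varrho$. The ratio of the bounds (21) and (22) is

$$\frac{\varrho+3/2}{\varrho+1/(2\varrho^2)}=\varrho^2\,\frac{\varrho+3/2}{\varrho^3+1/2}=\varrho^2.\qquad∎$$

## Appendix G: Proof of Theorem 2

Take $\beta$ and $y$ from Lemma 1(b), and put $v_i=\min\{\beta_i/2,\,y_i\}$. For $A\subseteq\mathcal I$, let $J=\frac13\sum_{i\in A\cap P}\beta_iy_i$. Since $\beta_i,y_i\le1$, we have $J\le y(A)/3$ and $J\le v(A)$. Hence

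$$\min\{y(A),\,\tfrac12+v(A)\}\ge\chi(y(A))+J.$$

Now $\mathbb EJ=\frac13\sum_{i\in A}p_iy_i^2$. This cancels the negative term in Lemma 6, applied to $y$ restricted to $A$. Thus (15) holds with $b=\eta=\frac12$.

Let $x$ be given by Lemma 4, and put $\beta_i'=\beta_i/2+x_i-v_i$ for $i\in P$. This is a share rule with $\beta'\ge x$ and $\beta'\ge\beta/2$. By (9),

$$C_{\rm cen}\ge\tfrac12\sum_ip_i\psi_i(y_i)+\tfrac12\mathbb ER(\beta)=\tfrac12C_{\rm loc}.$$

For the lower bound, use (21) and (22) with $g(t)=1-t$ on $[\varepsilon,1]$ and $T=1$. The two bounds are $2$ and $1$. ∎

## Appendix H: Proof of Theorem 3

We prove that

$$S\le_{\rm cx}Y_m,\qquad m=\mathbb ES,\qquad\text{for every priority rule.} \tag{23}$$

This suffices. Indeed, $\mathbb E\phi(S)$ is convex in $y$ and $\mathbb ES$ is linear in $y$, so Lemmas 2 and 5 give (7). If $\mathbb ES=1$, every priority rule with positive weight in the convex combination has $m=1$, which gives $S\le_{\rm cx}Y_1$. Sharpness follows from (13) and from (14) with $r=1$.

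*Step 1: a one-step comparison.* Let $X\in[0,1]$ have mean $r\le p\le1$. Then

$$X-r\le_{\rm cx}Y_p-p. \tag{24}$$

To see this, note that $X$ is dominated in convex order by a Bernoulli($r$) variable. By (12), the indicator $\mathbf 1\{Y_r>0\}$ is such a variable, and it equals the conditional expectation of $Y_r$ given this indicator. Thus $X\le_{\rm cx}Y_r$. Finally, $Y_p-p$ is obtained from $Y_r-r$ by adding an independent variable with mean zero.

*Step 2: removing the first type.* We use induction on the length of the list, over all models satisfying Assumption 1. For a priority rule, $m$ is the probability that $P$ meets the list. The empty list is trivial.

Let $i_1$ be the first type, and let $p=p_{i_1}$. If $p=1$, then $S=1$, and (23) is Jensen's inequality. Otherwise, let $P'$ have the law of $P$ given $i_1\notin P$. This law satisfies Assumption 1 on the remaining types. Let $y'$, $S'$ and $m'$ refer to $P'$ and the remaining list. Then

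$$y_{i_1}=1,\qquad y_i=\Pr(i_1\notin P\mid i\in P)\,y_i'\quad(i\ne i_1),\qquad1-m=(1-p)(1-m').$$

We construct $P$ from $P'$ so that

$$S=p+(1-p)S'+X-\mathbb E[X\mid P'],\qquad0\le X\le1,\qquad\mathbb E[X\mid P']\le p. \tag{25}$$

Let $\xi$ be an independent Bernoulli($p$) variable, and set $P=P'$ if $\xi=0$.

Under (I), if $\xi=1$, replace the contribution of the client that owns $i_1$ by $i_1$. Let $u$ be the $y'$-value of that client's contribution to $P'$, with $u=0$ if it is absent. Its other types have $y_i=y_i'$, and the types of all other clients have $y_i=(1-p)y_i'$. Therefore

$$S=(1-p)(S'-u)+u+\xi(1-u),$$

and (25) holds with $X=\xi(1-u)$.

Under (U), if $\xi=1$, replace a uniformly chosen member $j$ of $P'$ by $i_1$, where $j$ is drawn independently of $\xi$. Here $p=K/N$, and $y_i=qy_i'$ with $q=(N-K)/(N-1)\le1$. Therefore $S=qS'+X$, where $X=\xi(1-qy_j')$. We have $\mathbb E[X\mid P']=p-qS'/N$ and $q(1-1/N)=1-p$, so (25) holds again.

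*Step 3: induction.* Apply (24) conditionally on $P'$, and then apply the induction hypothesis. With independent summands,

$$S\le_{\rm cx}Y_p+(1-p)S'\le_{\rm cx}Y_p+(1-p)\widetilde Y_{m'},$$

where $\widetilde Y_{m'}$ is a copy of $Y_{m'}$. The intensity $dx/x$ is scale invariant. Hence $(1-p)\widetilde Y_{m'}$ has the law of the sum of the points of $\Pi$ in $(1-m,1-p]$. The right-hand side therefore has the law of $Y_m$, which proves (23). ∎

## Appendix I: Proof of Theorem 4

Take $\beta$ and $y$ from Lemma 1(b). The restriction of $\beta$ to any $A\subseteq\mathcal I$ is a share rule, so (7) gives

$$\mathbb E\min\{y(A),1\}\ge(1-\delta)\,\mathbb Ey(A).$$

Apply Lemma 4 with $v=0$, $b=1$ and $\eta=1-\delta$. The resulting $x$ is a share rule, and $R(x)=R(\beta)\ge0$ in the sequential model. Thus (9) gives $C_{\rm cen}\ge(1-\delta)C_{\rm loc}$.

For the lower bound, assume (U), take $g_i(t)=y_i^\circ(1-t)$ on $[0,1]$, and let the loads tend to zero. Since $\psi_i(y_i^\circ)=y_i^\circ$, (10) gives $C_{\rm loc}\ge\sum_ip_iy_i^\circ=1$. A central scheduler may set all times to $0$ or all times to $1$, whichever is cheaper. By (13) and (14),

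$$C_{\rm cen}\le\mathbb E\min\Big\{1,\sum_{i\in P}y_i^\circ\Big\}\to\mathbb E\min\{1,Y_1\}=1-\delta.\qquad∎$$

## Appendix J: Proof of Proposition 1

*Upper bounds.* We show that for every vector of mean shares $y$ there is a share rule $\pi$ with

$$\big(\mathbb E[\pi_i^{2/3}\mid i\in P]\big)^{3/2}\ge\theta y_i\qquad\text{for all }i. \tag{26}$$

The left side is concave in $\pi$, by the reverse Minkowski inequality. By Lemma 2, it therefore suffices to treat priority rules.

For a listed type $i\in P$, let $M_i$ be the number of present types that precede it, and put $\pi_i=\theta(1-\theta)^{M_i}$. Unlisted types receive zero. These shares sum to at most one.

Given $i\in P$, the variable $M_i$ is distributed as a sum of independent Bernoulli variables, with means $r_k$ say. Under (I) this is immediate. Under (U), $M_i$ is hypergeometric, and every hypergeometric law has this form [19]. Since $(1-\theta)^{2/3}=1/3$,

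$$\mathbb E[\pi_i^{2/3}\mid i\in P]=\theta^{2/3}\prod_k\big(1-\tfrac23r_k\big)\ge\theta^{2/3}\prod_k(1-r_k)^{2/3}=(\theta y_i)^{2/3}.$$

This proves (26). Jensen's inequality then gives $\mathbb E[\pi_i\mid i\in P]\ge\theta y_i$.

Now take $y$ from Lemma 1(b). Lemma 3 and (9) give $C_{\rm cen}\ge\theta C_{\rm loc}$. If no client runs at its maximum frequency, then $A_2=0$ for every type, and the factor improves to $\theta^{2/3}$.

*Lower bound.* Assume (U), wide limits and vanishing loads. Take $w_i=(y_i^\circ)^2$, with zero weights replaced by positive weights tending to zero. By (8), (10) and (14),

$$\frac{C_{\rm loc}}\omega\ge\mathbb E\sum_{i\in P}(y_i^\circ)^{4/3}\to\frac34,\qquad\frac{C_{\rm cen}}\omega=\mathbb E\Big(\sum_{i\in P}(y_i^\circ)^2\Big)^{1/3}\to\mathbb E\Sigma^{1/3},$$

where $\Sigma=\sum_{x\in\Pi}x^2$. The second limit is justified because the sums have bounded means, so their cube roots are uniformly integrable.

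The variable $\Sigma$ has mean $1/2$. It has the law of $U^2(1+\Sigma')$, where $U$ is uniform and $\Sigma'$ is an independent copy of $\Sigma$. Hence $\mathbb E\Sigma^{1/3}\le\frac35(3/2)^{1/3}$, and the price is at least $\frac54(2/3)^{1/3}$. ∎

## Appendix K: Proof of Theorem 5

(a) By Lemma 1(b), $t_i^*$ minimizes $y_it+w_i/t^2$ on its interval. Substitute (3) and $f_i=E_l\alpha_0D_i/t_i^*$ in the minimizer of (8). If $y_i=0$, the minimum frequency is optimal.

(b) Let $\Gamma$ be the minorant, let $p=K/N$, and put $y_i=s_iw_i$. Then $py_i=\Gamma(W_i)-\Gamma(W_{i-1})$. The number $Q_k$ is the probability that $P$ meets a given set of $k$ clients. Its increments $\binom{N-k}{K-1}/\binom NK$ are nonincreasing.

The sequence $y_i$ is also nonincreasing. This is clear where $s_k=s_{k+1}$. Where $s_k<s_{k+1}$, we have $\Gamma(W_k)=Q_k$, and so

$$py_k\ge Q_k-Q_{k-1}\ge Q_{k+1}-Q_k\ge py_{k+1}.$$

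Hence $p\sum_{i\in A}y_i\le\Gamma(W_{|A|})\le Q_{|A|}$ for every set $A$. For any local policy $t'$,

$$\mathbb E\max_{i\in P}t_i'=\int_0^\infty Q_{|\{i:\,t_i'>u\}|}\,du\ge p\sum_iy_it_i'.$$

Equality holds for $t'=t$, because each upper level set of $t$ has the form $\{1,\dots,k\}$ with $\Gamma(W_k)=Q_k$. Each $t_i=(2/s_i)^{1/3}$ also minimizes $y_it+w_i/t^2$. Thus $t$ is optimal. ∎
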